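# Graph Signal Sampling from Positive Labels Alone: the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In inductive one-bit matrix completion, a new user is a binary signal $y$ on an item graph, and each one of $y$ is hidden with probability $\rho$. Chen et al. (2023) bound the squared error of a spectral filter for bandlimited $y$, but their bound never falls below $\rho\|y\|^2/2$. We show that a semidefinite lifting of their objective has error $O(\rho^{1/(2\mu)}\|y\|^2)$ on every graph, where $\mu$ is the largest leverage score on the support of $y$. The estimator does not use $\rho$ and tolerates item-dependent flip rates. A lower bound for all estimators matches this rate up to an absolute constant, so the factor $1/2$ in the exponent is exact. We extend the bound to arbitrary binary signals, regularizers and leverage profiles. We also determine the sharp worst-case threshold for exact recovery, which answers the sample complexity question of Chen et al. for randomly revealed ones.

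## 1 Introduction

A recommender system sees some of the items that a new user likes and none that the user dislikes. The preferences form a vector $y\in\{0,1\}^n$, and the system observes a copy $s$ in which each one has been turned into a zero with probability $\rho$. The task is to reconstruct $y$ using an item graph built from earlier users.

Chen et al. (2023) treat this as graph signal sampling. Their estimator GS-IMC is $\hat y=(I+R(L)/\varphi)^{-1}s$, where $L$ is the Laplacian, $R$ is an increasing regularization function and $\varphi>0$. Their main guarantee under label noise (Theorem 5) states that an $\omega$-bandlimited $y$ satisfies

$$
\mathbb E\|\hat y-y\|^2\le R(\omega)\|y\|^2\Big(\frac{\rho}{R(\lambda_1)(1+R(\lambda_1)/\varphi)^2}+\frac1{4\varphi}\Big).\tag{1}
$$

For every $R$ and $\varphi$, the right side is at least $\rho\|y\|^2/2$ (Appendix B). This is half the error of returning $s$ unchanged. They leave the sample complexity open.

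When $\rho$ is known and common to all items, one can remove the bias by rescaling $s$ (Hsieh et al., 2015; S. Chen et al., 2016). This gives a polynomial rate. The table compares the guarantees for bandlimited signals. Here $\mu$ and $\kappa$ are the maximum and the sum of the leverage scores on the support of $y$. For a band of dimension $K$ on a vertex-transitive graph, $\mu=K/n$. **Appendix A** discusses further related work.

| Estimator | Squared error guarantee | Uses $\rho$ |
|---|---|---|
| GS-IMC, Eq. (1) | no better than $\rho\lVert y\rVert^2/2$ | no |
| Rescaled projection | $\kappa\rho/(1-\rho)$ | yes |
| This paper | $O(\rho^{1/(2\mu)}\lVert y\rVert^2)$, and also $O(\kappa\rho/(1-\rho))$ | no |
| Any estimator, worst-case graph | $\Omega(\rho^{1/(2\mu)}\lVert y\rVert^2)$ | allowed |

Two difficulties arise. First, no zero of $y$ is ever confirmed, so false positives have to be controlled by the objective. After lifting, the objective forces half of the energy of the error onto the support of $y$, where samples are available. Second, few error directions survive the sampling, but one such direction could corrupt many vertices. We rule this out with a log-determinant potential that loses nothing in the exponent. The contributions are:

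- **Optimal Error Bound.** We replace the factor $\rho$ in (1) by $O(\rho^{1/(2\mu)})$ and remove the second term (Theorem 1).
- **Weaker Assumptions.** We prove a bound for every binary signal, bandlimited or not, in which each vertex is charged according to its own leverage (Theorem 2).
- **Sample Complexity.** Exact recovery fails with probability at most $2\kappa\rho^{1/(2\mu)}$ (Theorem 3).
- **Matching Lower Bounds.** The bandlimited error and failure probability are optimal up to absolute constants, and no linear filter has exponentially small error (Theorem 4).

## 2 Preliminaries

Let $\mathcal G$ be a connected weighted graph on a set $V$ of $n$ vertices. Its normalized Laplacian $L$ has orthonormal eigenvectors $u_l$ and eigenvalues $\lambda_1\le\dots\le\lambda_n$. Throughout, $y\in\{0,1\}^n$ has support $S\neq\emptyset$, and $0<\rho<1$. We write $\|\cdot\|$ for the Euclidean norm and $\langle M,M'\rangle=\operatorname{tr}(MM')$ for symmetric matrices. The mean squared error is $\|\hat y-y\|^2/n$.

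**Definition 1 (Filter).** Given $R$ with values in $[0,\infty]$ and $\varphi>0$, let $\mathcal U$ be the span of the $u_l$ with $R(\lambda_l)<\infty$. With sums over these indices, set

$$
\Gamma=\sum_l\frac{R(\lambda_l)}{\varphi}u_lu_l^\top,\qquad H=\sum_l\frac{u_lu_l^\top}{1+R(\lambda_l)/\varphi}.
$$

Thus $H$ is the GS-IMC filter. The *cut-off regularizer* is $0$ on $[0,\omega]$ and $\infty$ elsewhere. In that case $\mathcal U$ is the space $\mathrm{PW}_\omega(\mathcal G)$ of $\omega$-bandlimited signals, $\Gamma=0$, and $H$ is the orthogonal projector onto $\mathcal U$.

**Definition 2 (Leverage and Energy).** For $y\in\mathcal U$, define

$$
\mu_v=H_{vv},\qquad \mu=\max_{v\in S}\mu_v,\qquad \kappa=\sum_{v\in S}\mu_v,\qquad \mathcal E=\langle y,\Gamma y\rangle .
$$

For $v\in S$ we have $0<\mu_v\le1$. If $R$ is finite, the condition $y\in\mathcal U$ is automatic.

**Definition 3 (Label Noise).** Let $\Omega$ contain each vertex of $S$ independently with probability $1-\rho$. The flip rate is *exactly* $\rho$ if $s$ is the indicator of $\Omega$. It is *at most* $\rho$ if $s$ is the indicator of a set $\Omega_+$ with $\Omega\subseteq\Omega_+\subseteq S$, which may be chosen after seeing $\Omega$.

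The second model includes independent flips with unknown item-dependent rates $\rho_v\le\rho$. All our upper bounds hold in that model.

## 3 Semidefinite Solution for 1-bit Matrix Completion

This section lifts the GS-IMC objective and states the guarantees for the resulting estimator. The proofs are in **Appendices D and E**.

### 3.1 Lifted Graph Signal Sampling

GS-IMC minimizes $\langle f,\Gamma f\rangle+\|s-f\|^2$ over real vectors $f$. The true signal is binary and satisfies $y\ge s$. For binary $f\ge s$ we have $\|s-f\|^2=\|f\|^2-\|s\|^2$, so the objective is affine in $ff^\top$. We replace $ff^\top$ by a matrix variable and double the penalty:

$$
\min_{f,Y}\ \operatorname{tr}Y+2\langle\Gamma,Y\rangle\quad\text{s.t.}\quad Y\succeq ff^\top,\quad \operatorname{diag}Y=f,\quad f\ge s,\quad \operatorname{range}Y\subseteq\mathcal U.\tag{2}
$$

Let $\hat y$ be the vector $f$ of any minimizer. The constraints imply $f\in[0,1]^n$, so the feasible set is compact. It contains $(y,yy^\top)$.

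Problem (2) is a semidefinite program with a matrix variable of order $\dim\mathcal U+1$. With the cut-off regularizer, its only parameter is the bandwidth.

### 3.2 Error Analysis

We begin with the signal class of (1).

**Theorem 1 (Error Analysis, bandlimited signals).** *Let $y\in\mathrm{PW}_\omega(\mathcal G)$ be binary, let the flip rate be at most $\rho$, and use the cut-off regularizer. Then*

$$
\mathbb E\|\hat y-y\|^2\le\|y\|^2\min\big\{2\rho,\ C\rho^{1/(2\mu)}\big\},
$$

*where $C$ is an absolute constant. One may take $C=2e^{12}$.*

**Remark.** On a vertex-transitive graph with $\dim\mathrm{PW}_\omega=K$, the relative error is $O(\rho^{n/(2K)})$. On an unweighted graph of minimum degree $d$ with $\omega<1$, we have $H\preceq(I-L)^2/(1-\omega)^2$ and $((I-L)^2)_{vv}\le1/d$. The relative error is then $O(\rho^{(1-\omega)^2d/2})$.

Exact bandlimitedness is a strong assumption, and a few items may have large leverage. The next theorem allows for both departures.

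**Theorem 2 (Error Analysis, arbitrary signals).** *Take any $R$ and $\varphi$, any binary $y\in\mathcal U$, and flip rate at most $\rho$. For every $\varepsilon\in(0,1/8]$,*

$$
\mathbb E\|\hat y-y\|^2\le\frac1\varepsilon\sum_{v\in S}\min\Big\{\rho,\ 12\,\varepsilon^{-8}\rho^{\frac{1-7\varepsilon}{2\mu_v}}\Big\}+\frac{2\mathcal E}{\varepsilon}.
$$

**Remark.** The estimator does not depend on $\varepsilon$. Let $M=|S|^{-1}\sum_{v\in S}\rho^{1/(2\mu_v)}$ and $\ell=8+\log(1/M)$. Taking $\varepsilon=1/\ell$ and applying Jensen's inequality gives

$$
\mathbb E\|\hat y-y\|^2\le12e^7\ell^9\sum_{v\in S}\rho^{1/(2\mu_v)}+2\ell\,\mathcal E.\tag{3}
$$

**Appendix B** shows that Theorem 2 also recovers the first two rows of the table up to constants.

### 3.3 Exact Recovery

**Theorem 3 (Sample Complexity).** *Under the assumptions of Theorem 2, suppose that $\theta=\frac12-2\|\Gamma y\|_\infty$ is positive. For every $\varepsilon\in(0,\theta)$,*

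$$
\mathbb P(\hat y\ne y)\le\min\Big\{\frac\kappa\theta\rho^{\theta/\mu},\ \frac1\varepsilon\sum_{v\in S}\mu_v\rho^{(\theta-\varepsilon)/\mu_v}\Big\}.
$$

*In particular, $\mathbb P(\hat y\neq y)\le2\kappa\rho^{1/(2\mu)}$ in the setting of Theorem 1.*

**Remark.** A bandlimited signal is recovered with probability $1-\eta$ as soon as

$$
\log(1/\rho)\ge2\mu\log(2\kappa/\eta).\tag{4}
$$

If the leverage is constant on $S$, it therefore suffices to reveal $2\kappa\log(2\kappa/\eta)$ random ones in expectation. Note that $\kappa\le\dim\mathrm{PW}_\omega$.

## 4 Lower Bounds for 1-bit Matrix Completion

We now show that these guarantees cannot be improved in terms of the leverage scores, even with known $\rho$ and unlimited computation. The proof is in **Appendix F**.

**Theorem 4 (Optimality).** *Let $b_1,\dots,b_J$ be positive integers with $J\ge2$, and put $n=2\sum_jb_j$. Assume $n\ge2\log(1/\rho)\max_jb_j^2$. There is a connected weighted graph, partitioned into blocks of sizes $2b_j$, on which $\mathrm{PW}_1(\mathcal G)$ has leverage $\mu_v=\frac1{2b_j}+\frac1n$ on block $j$. There is also a distribution on binary signals in $\mathrm{PW}_1(\mathcal G)$, each with $b_j$ ones in block $j$, such that under flip rate exactly $\rho$ every estimator $\tilde y$ satisfies*

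$$
\mathbb E\|\tilde y-y\|^2\ge\frac1{2e}\sum_{v\in S}\rho^{1/(2\mu_v)},\qquad
\mathbb P(\tilde y=y)\le\exp\Big(-\frac1{2e}\sum_{v\in S}\mu_v\rho^{1/(2\mu_v)}\Big).
$$

*If $\tilde y$ is an affine function of $s$, then*

$$
\mathbb E\|\tilde y-y\|^2\ge\frac12\sum_j\frac{b_j\rho}{\rho+b_j(1-\rho)}.
$$

**Remark.** With equal blocks, Theorem 4 matches Theorem 1 and the bandlimited case of Theorem 3 up to absolute constants. It places the recovery threshold at $\log(1/\rho)=2\mu(\log\kappa+O(1))$, in agreement with (4). With unequal blocks, it matches (3) up to the factor $O(\ell^9)$. The last inequality shows that retuning GS-IMC cannot give an exponential rate.

## 5 Conclusion

Lifting the GS-IMC objective reduces the relative error for bandlimited binary signals from order $\rho$ to order $\rho^{1/(2\mu)}$, which is optimal in the worst case. The same estimator reaches the exact recovery threshold, needs no estimate of the flip rates, and is stable when the signal is not bandlimited.

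## Appendix A Related Work

**Graph signal sampling.** Pesenson (2008) gives deterministic uniqueness conditions for bandlimited signals. Puy et al. (2018) bound the number of random samples in terms of coherence, and S. Chen et al. (2016) analyze a rescaled projection. These works sample from the whole vertex set, independently of the signal. Here samples fall only on the unknown set $S$, and they need not form a uniqueness set even when all of $S$ is revealed.

In our model the rescaled projection is $Hs/(1-\rho)$, whose error under flip rate exactly $\rho$ is $\kappa\rho/(1-\rho)$. Rounding it at $1/2$ gives exponential decay, but needs a known common $\rho$ and misses the optimal exponent. For example, let the band consist of signals that are constant on blocks of size $1/\mu$. A block of ones is lost when it receives under half its expected number of samples. For $\rho$ near one, the large deviation exponent of this event is about $0.15(1-\rho)/\mu$. Theorem 1 gives $0.5(1-\rho)/\mu$.

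**Positive-unlabeled learning and matrix completion.** Hsieh et al. (2015) prove polynomial error rates for matrix completion from positive entries, including its inductive form, using losses that depend on $\rho$. Mansouri and Ben-David (2025) and Ben-David et al. (2026) study PAC learning from positive examples. Yang and Ma (2026) study noisy inductive matrix completion with inexact side information. We know of no earlier result giving the optimal exponent or the sharp threshold for the present problem.

**Techniques.** The lifting in (2) is the standard relaxation of binary variables (see Lovász and Schrijver, 1991). Definition 3 uses a monotone adversary in the sense of Feige and Kilian (2001). The closest precedent in spirit is Fei and Chen (2019), who show that semidefinite programs robustly attain optimal error exponents in block models.

The numbers $H_{vv}$ are a form of ridge leverage score (El Alaoui and Mahoney, 2015), and the augmentation in Appendix D is the usual way to turn these into ordinary leverage scores. Lemma 6 follows the trace-potential approach to matrix Chernoff bounds (Tropp, 2015), with a hinge function in place of the exponential. Lemma 7 is the main new step. Its use of a moving spectral potential is inspired by Batson et al. (2012).

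## Appendix B Generalizing Earlier Guarantees

**The GS-IMC bound.** We use (1) only as a benchmark, and no proof below depends on it. Put $x=R(\lambda_1)/\varphi$. Since $R(\omega)\ge R(\lambda_1)$, the right side of (1) is at least

$$
\rho\|y\|^2\big((1+x)^{-2}+x/4\big)\ge\rho\|y\|^2/2.
$$

It is also at least $\mathcal E/4$, because $\mathcal E\le R(\omega)\|y\|^2/\varphi$. Theorem 2 with $\varepsilon=1/8$ gives at most $8\rho\|y\|^2+16\mathcal E$. For the same $R$ and $\varphi$, it is thus never worse than a constant multiple of (1).

**The rescaled projection bound.** Let $a=1/(16\mu_v)$. If $a\le2$, then $\rho\le32\mu_v\rho$. If $a>2$, then

$$
\rho^a\le\rho\, e^{-a(1-\rho)/2}\le32\mu_v\rho/(1-\rho).
$$

Theorem 2 with $\varepsilon=1/8$ therefore gives error $O(\kappa\rho/(1-\rho))+16\mathcal E$, without knowledge of $\rho$.

## Appendix C Limitation and Future Work

**Limitation on optimality.** Theorem 4 concerns worst-case graphs with the stated leverage profiles. A particular graph may be easier. We have not optimized the constants or the power of $\ell$ in (3), and we do not claim that the coefficient of $\mathcal E$ is optimal.

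**Limitation on computation.** Problem (2) costs more than a spectral filter, and we report no experiments. It remains open whether a closed-form nonlinear rule attains the same exponent.

## Appendix D Proof of Theorems 1–3

### D.1 Reduction to a Random Subspace

Put $t=\log(1/\rho)$. Define $\Xi f=(f,\Gamma^{1/2}f)\in\mathbb R^{2n}$ and $\mathcal W=\Xi\,\mathcal U$, and identify $V$ with the first $n$ coordinates. The orthogonal projector onto $\mathcal W$ is $P=\Xi H\Xi^\top$, so $P_{vv}=\mu_v$.

For $T\subseteq S$, let $A_T$ be the coordinate projector onto $T$. For $\Omega\subseteq S$, define

$$
\mathcal W_\Omega=\{w\in\mathcal W:\ w_v=0\text{ for }v\in\Omega\},
$$

$$
\mathcal X_\Omega=\{X\succeq0:\ \operatorname{range}X\subseteq\mathcal W_\Omega,\ X_{vv}\le1\text{ for }v\in S\}.
$$

**Lemma 5 (Half of the error lies on the support).** *For the set $\Omega$ of Definition 3, there is $X\in\mathcal X_\Omega$ such that*

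$$
\|\hat y-y\|^2\le\operatorname{tr}X\le2\langle A_S,X\rangle+4\mathcal E,\qquad
(1-4\|\Gamma y\|_\infty)\operatorname{tr}X\le2\langle A_S,X\rangle .
$$

*Proof.* Let $(\hat y,Y)$ be the minimizer, and put $h=\hat y-y$ and

$$
X_0=(Y-\hat y\hat y^\top)+hh^\top\succeq hh^\top .
$$

Since $\hat y\in\operatorname{range}Y$, the range of $X_0$ lies in $\mathcal U$. Its diagonal entries are $\hat y_v-2\hat y_vy_v+y_v=|h_v|\le1$, and they vanish on $\Omega$. A positive semidefinite matrix has a zero row wherever it has a zero diagonal entry. Hence $X=\Xi X_0\Xi^\top$ belongs to $\mathcal X_\Omega$. Also,

$$
\operatorname{tr}X=\|h\|_1+\langle\Gamma,X_0\rangle\ge\|h\|^2.
$$

The vector $h$ is nonpositive on $S$ and nonnegative elsewhere. Therefore

$$
\operatorname{tr}Y-\|y\|^2=\|h\|_1-2\langle A_S,X\rangle,\qquad
\langle\Gamma,Y\rangle-\mathcal E=\langle\Gamma,X_0\rangle+2\langle\Gamma y,h\rangle .
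$$

Comparing with the feasible point $(y,yy^\top)$ gives

$$
\|h\|_1+2\langle\Gamma,X_0\rangle\le2\langle A_S,X\rangle-4\langle\Gamma y,h\rangle .
$$

The first claim follows from $-4\langle\Gamma y,h\rangle\le\langle h,\Gamma h\rangle+4\mathcal E\le\langle\Gamma,X_0\rangle+4\mathcal E$. The second follows from $-4\langle\Gamma y,h\rangle\le4\|\Gamma y\|_\infty\|h\|_1$. ∎

Now fix $T\subseteq S$ and write $A=A_T$. For $\Omega\subseteq T$, let $Q_\Omega$ project onto $\mathcal W_\Omega$, and put $B_\Omega=Q_\Omega AQ_\Omega$. For $\theta>0$, define

$$
N_\theta(\Omega)=\#\{\text{eigenvalues of }B_\Omega\text{ that are at least }\theta\},\qquad
G_\theta(\Omega)=\max_{X\in\mathcal X_\Omega}\langle A-\theta I,X\rangle .
$$

By the Courant–Fischer theorem, $N_\theta$ cannot increase when $\Omega$ grows. For the set $\Omega\subseteq S$ of Definition 3 and any $0<\varepsilon<1/2$, Lemma 5 implies

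$$
\varepsilon\|\hat y-y\|^2\le G_{1/2-\varepsilon}(\Omega\cap T)+|(S\setminus T)\setminus\Omega|+2\mathcal E.\tag{5}
$$

Given a nonnegative vector $\mathbf t=(t_v)_{v\in T}$, let $\Omega(\mathbf t)$ contain each $v\in T$ independently with probability $1-e^{-t_v}$. Thus $\Omega\cap T$ has the law of $\Omega(t\mathbf 1)$. The following two lemmas are proved in Appendix E.

**Lemma 6 (Surviving directions).** *Let $\theta>0$.*

*(a) $\mathbb E\operatorname{tr}(B_{\Omega(\mathbf t)}-\theta I)_+\le\sum_{v\in T}\mu_ve^{-\theta t_v/\mu_v}$.*

*(b) If $\tau\geq0$ and $t_v\ge\tau\mu_v$ for all $v\in T$, then $\mathbb EN_\theta(\Omega(\mathbf t))\le\kappa e^{-\theta\tau}/\theta$.*

**Lemma 7 (From directions to vertices).** *Let $m,\sigma>0$ and $\nu_v=\max\{m,\mu_v\}$, and suppose $\sigma\nu_v\le t$ for all $v\in T$. Let $\theta(x)$ and $\gamma(x)$ be positive nondecreasing $C^1$ functions on $[0,\sigma]$ such that*

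$$
\theta'+\gamma'\le(\log2)\,\theta\gamma,\qquad\theta(\sigma)\ge1 .
$$

*Then*

$$
\mathbb EG_{\theta(0)+\gamma(0)}(\Omega(t\mathbf 1))\le\frac1m\int_0^\sigma\gamma(x)\,\mathbb EN_{\theta(x)}(\Omega(t\mathbf 1-x\nu))\,dx .
$$

### D.2 Proof of Theorem 1

Here $\mathcal E=0$. Lemma 5 gives $\|\hat y-y\|^2\le2|S\setminus\Omega|$, so the expected error is at most $2\rho|S|$. Put $\tau=t/\mu$, so that $\rho^{1/(2\mu)}=e^{-\tau/2}$. If $\tau<24$, then $2\rho\le2e^{12}e^{-\tau/2}$ and we are done.

Assume $\tau\ge24$. Apply Lemma 7 with $T=S$, $m=\mu$, $\sigma=\tau/2$ and

$$
\gamma=\frac5\tau,\qquad\theta(x)=\theta_0e^{3x/\tau},\qquad\theta_0=\frac12-\frac6\tau\ge\frac14 .
$$

Its hypotheses hold because $\nu_v=\mu$, $3\le5\log2$ and $e^{3/2}\ge4$.

For $0\le z\le1/2$ we have $e^{3z}(1-z)\ge(1+3z+\frac92z^2)(1-z)\ge1+z$. Hence

$$
\theta(x)(\tau-x)\ge\theta_0(\tau+x)\ge\tau/2-6+x/4\qquad(0\le x\le\sigma).
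$$

Since $t-x\mu\ge(\tau-x)\mu_v$, Lemma 6(b) bounds the expectation inside the integral by $4\kappa e^{6-\tau/2-x/4}$. Finally, $\theta(0)+\gamma(0)=1/2-1/\tau$, so (5) with $\varepsilon=1/\tau$ gives

$$
\mathbb E\|\hat y-y\|^2\le\frac\tau\mu\cdot\frac5\tau\cdot16\kappa e^{6-\tau/2}=80e^6\,\frac\kappa\mu\,\rho^{1/(2\mu)} .
$$

The theorem follows from $\kappa/\mu\le|S|=\|y\|^2$ and $80e^6\le2e^{12}$. ∎

### D.3 Proof of Theorem 2

Set

$$
a_v=\rho^{\frac{1-7\varepsilon}{2\mu_v}},\qquad T=\{v\in S:\ 12\varepsilon^{-8}a_v<\rho\},\qquad\sigma=12\log\frac1\varepsilon,\qquad m=\frac{\varepsilon t}\sigma .
$$

For $v\in T$ we have $e^{-t/(2\mu_v)}\le a_v<\varepsilon^6$, so $\sigma\mu_v<t$. With $\nu_v=\max\{m,\mu_v\}$, it follows that

$$
\sigma\nu_v\le t,\qquad\mu_v\le m/\varepsilon,\qquad t-\sigma\nu_v\ge(1-\varepsilon)t-\sigma\mu_v .
$$

Take $\gamma(x)=\varepsilon e^{x/12}$ and $\theta(x)=\frac12-3\varepsilon+\gamma(x)$. Then $\theta\ge\frac12-2\varepsilon\ge\frac14$, so $\theta'+\gamma'=\gamma/6\le(\log2)\theta\gamma$. Also $\theta(\sigma)\ge1$ and $\theta(0)+\gamma(0)=\frac12-\varepsilon$.

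Each eigenvalue counted by $N_{\theta(x)}$ contributes at least $\varepsilon$ to $\operatorname{tr}(B_\Omega-(\frac12-3\varepsilon)I)_+$. For $0\le x\le\sigma$, Lemma 6(a) therefore gives

$$
\mathbb EN_{\theta(x)}(\Omega(t\mathbf 1-x\nu))
\le\frac{e^{\sigma/2}}\varepsilon\sum_{v\in T}\mu_ve^{-(1-6\varepsilon)(1-\varepsilon)t/(2\mu_v)}
\le\varepsilon^{-7}\sum_{v\in T}\mu_va_v .
$$

Since $\int_0^\sigma\gamma\le12$ and $\mu_v/m\le1/\varepsilon$, Lemma 7 yields

$$
\mathbb EG_{1/2-\varepsilon}(\Omega\cap T)\le12\varepsilon^{-8}\sum_{v\in T}a_v.
$$

Substitute this into (5) and use $\mathbb E|(S\setminus T)\setminus\Omega|=\rho|S\setminus T|$. ∎

### D.4 Proof of Theorem 3

Take $T=S$. If $\hat y\ne y$, the matrix $X$ of Lemma 5 is nonzero and $\langle A-\theta I,X\rangle\ge0$. Some unit vector $w\in\mathcal W_\Omega$ then has $\langle w,Aw\rangle\ge\theta$, so $N_\theta(\Omega)\ge1$.

The first bound follows from Markov's inequality and Lemma 6(b) with $\tau=t/\mu$. The second follows from Lemma 6(a) and $\varepsilon N_\theta(\Omega)\le\operatorname{tr}(B_\Omega-(\theta-\varepsilon)I)_+$. ∎

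## Appendix E Proof of Lemmas 6 and 7

For a function $F$ on subsets of $T$, write $\Delta_vF(\Omega)=F(\Omega)-F(\Omega\cup\{v\})$. Conditioning on all vertices other than $v$ gives

$$
\frac{\partial}{\partial t_v}\mathbb EF(\Omega(\mathbf t))=-\mathbb E\,\Delta_vF(\Omega(\mathbf t)).\tag{6}
$$

All expectations in this appendix are finite sums.

### E.1 Proof of Lemma 6

**Effect of one sample.** Let $\psi\ge0$ be convex with $\psi(0)=0$, and put $F(\Omega)=\operatorname{tr}\psi(B_\Omega)$. We claim that

$$
\sum_{v\in T}\mu_v\Delta_vF(\Omega)\ge\operatorname{tr}\big(B_\Omega\psi(B_\Omega)\big).\tag{7}
$$

Abbreviate $Q=Q_\Omega$ and $B=B_\Omega$, and note that $\psi(B)=Q\psi(B)Q$. If $Qe_v=0$, then $\Delta_vF=\psi(B)_{vv}=0$. Otherwise let $u=Qe_v/\sqrt{Q_{vv}}$, so that $\mathcal W_{\Omega\cup\{v\}}=\mathcal W_\Omega\cap u^\perp$. Choose an orthonormal basis $(w_i)$ of this space consisting of eigenvectors of $B_{\Omega\cup\{v\}}$. By Jensen's inequality,

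$$
F(\Omega\cup\{v\})=\sum_i\psi(\langle w_i,Bw_i\rangle)\le\sum_i\langle w_i,\psi(B)w_i\rangle=F(\Omega)-\frac{\psi(B)_{vv}}{Q_{vv}} .
$$

Since $Q_{vv}\le\mu_v$, we have $\mu_v\Delta_vF\ge\psi(B)_{vv}$ in both cases. Summing over $T$ proves (7), because $\operatorname{tr}(A\psi(B))=\operatorname{tr}(B\psi(B))$.

**Proof of (a).** Let $\psi(a)=(a-\theta)_+$ and $x_v=t_v/\mu_v$. For $x\ge0$, put $T_x=\{v\in T:x_v\ge x\}$, and let $\Omega_x\subseteq T_x$ be the random set with parameters $(t_v-x\mu_v)_+$. Define

$$
\Phi(x)=\mathbb E\operatorname{tr}\psi(Q_{\Omega_x}A_{T_x}Q_{\Omega_x}).
$$

Between the points $x_v$, apply (6) and (7) with $T_x$ in place of $T$. Since $a\psi(a)\ge\theta\psi(a)$, we get $\Phi'\ge\theta\Phi$. Thus $e^{-\theta x}\Phi(x)$ is nondecreasing on each of these intervals.

When $x$ passes $x_v$, the law of $\Omega_x$ changes continuously, and the matrix loses the term $Qe_ve_v^\top Q$. This term is positive semidefinite and has trace at most $\mu_v$. The identity $\operatorname{tr}M_+=\max_{0\preceq Z\preceq I}\langle M,Z\rangle$ shows that removing it lowers $\Phi$ by at most $\mu_v$.

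For large $x$ we have $\Phi(x)=0$. Hence $\Phi(0)$ is at most the sum of the downward jumps of $e^{-\theta x}\Phi(x)$, which is at most $\sum_v\mu_ve^{-\theta x_v}$.

**Proof of (b).** By monotonicity, assume $t_v=\tau\mu_v$. Now let $\Omega_x$ have parameters $x\mu_v$, and define

$$
k=x+1/\theta,\qquad\psi_x(a)=\big(1+k(a-\theta)\big)_+,\qquad\Phi(x)=\mathbb E\operatorname{tr}\psi_x(B_{\Omega_x}).
$$

Each $\psi_x$ is convex and vanishes at zero. Wherever $\psi_x(a)>0$,

$$
\partial_x\psi_x(a)-a\psi_x(a)=-\theta\psi_x(a)-k(a-\theta)^2\le-\theta\psi_x(a).
$$

For each fixed $a$, both $\psi_x(a)$ and $\partial_x\psi_x(a)$ vanish at almost every other $x$. The function $\Phi$ is locally Lipschitz, and (6) and (7) give $\Phi'\le-\theta\Phi$ almost everywhere.

Now $\Phi(0)=\operatorname{tr}(PA)/\theta\le\kappa/\theta$, and $\psi_\tau\ge1$ on $[\theta,\infty)$. Therefore $\mathbb EN_\theta\le\Phi(\tau)\le\kappa e^{-\theta\tau}/\theta$. ∎

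### E.2 Proof of Lemma 7

For $Z\succeq0$, let $D(Z)=\operatorname{tr}Z-\log\det(I+Z)$. This function is strictly convex, and $0\le D(Z)\le\operatorname{tr}Z$. For $\theta,\gamma>0$, define

$$
F(\Omega;\theta,\gamma)=\max_{Z\in m\mathcal X_\Omega}\big\{\langle A-\theta I,Z\rangle-\gamma D(Z)\big\}.
$$

The objective is at most $m|T|-\theta\operatorname{tr}Z$ and vanishes at $Z=0$. Hence $F\ge0$, and the maximum is attained at a unique $Z$, which is locally bounded in $(\theta,\gamma)$. By the envelope theorem, $F$ is $C^1$ in these parameters, with $\partial_\theta F=-\operatorname{tr}Z$ and $\partial_\gamma F=-D(Z)$. We also have

$$
\langle A,Z\rangle\ge\theta\operatorname{tr}Z,\qquad F\ge mG_{\theta+\gamma}(\Omega),\qquad F=0\ \text{ if }\theta\ge1.\tag{8}
$$

**Rank of the maximizer.** If $w\in\operatorname{range}Z$, then $Z-\delta ww^\top$ is feasible for small $\delta>0$. First-order optimality gives

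$$
\langle w,(A-\theta I)w\rangle\ge\gamma\langle w,Z(I+Z)^{-1}w\rangle\ge0 .
$$

Since $\operatorname{range}Z\subseteq\mathcal W_\Omega$, the Courant–Fischer theorem implies

$$
\operatorname{tr}\big(Z(I+Z)^{-1}\big)\le\operatorname{rank}Z\le N_\theta(\Omega).\tag{9}
$$

**Effect of one sample.** Fix $v\in T$, and let $Z'$ be the maximizer for $\Omega\cup\{v\}$. Append a zero row and column to $Z$ and $Z'$, and put $\Sigma=I+Z$ and $\Sigma'=I+Z'$, both of order $2n+1$. The matrix $Z'$ is feasible for $\Omega$. First-order optimality of $Z$ therefore bounds the drop in $F$ below by $\gamma$ times the Bregman divergence of $D$:

$$
\Delta_vF\ge\gamma\beta,\qquad\beta=\operatorname{tr}(\Sigma^{-1}\Sigma')-(2n+1)-\log\det(\Sigma^{-1}\Sigma').
$$

Consider the unit vector

$$
u=\big(Pe_v/\sqrt{\nu_v},\ \sqrt{1-\mu_v/\nu_v}\big).
$$

We have $Z'u=0$, because $Z'Pe_v=Z'e_v=0$. Thus $\Sigma'=1\oplus\Sigma'_\perp$ on $\operatorname{span}(u)\oplus u^\perp$.

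Let $\Theta$ be the compression of $\Sigma^{-1}$ to $u^\perp$. Cramer's rule gives $\det\Theta=\langle u,\Sigma u\rangle\det\Sigma^{-1}$. Consequently,

$$
\beta=\langle u,\Sigma^{-1}u\rangle-1+\log\langle u,\Sigma u\rangle+\big[\operatorname{tr}(\Theta\Sigma'_\perp)-2n-\log\det(\Theta\Sigma'_\perp)\big].
$$

The bracket is nonnegative, since $\Theta\Sigma'_\perp$ has positive eigenvalues and $z-1-\log z\ge0$. Hence

$$
\beta\ge\log\Big(1+\frac{Z_{vv}}{\nu_v}\Big)-\frac{(Z(I+Z)^{-1})_{vv}}{\nu_v}.
$$

The diagonal constraint gives $Z_{vv}\le m\le\nu_v$, and $\log(1+z)\ge z\log2$ on $[0,1]$. Multiply by $\nu_v$, sum over $T$, and use (8) and (9):

$$
\sum_{v\in T}\nu_v\Delta_vF\ge\gamma\big((\log2)\,\theta\operatorname{tr}Z-N_\theta(\Omega)\big).\tag{10}
$$

**Integration.** Let $\Phi(x)=\mathbb EF(\Omega(t\mathbf 1-x\nu);\theta(x),\gamma(x))$. By (6), (10) and $D(Z)\le\operatorname{tr}Z$,

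$$
\Phi'(x)\ge\mathbb E\Big[\big((\log2)\theta\gamma-\theta'-\gamma'\big)\operatorname{tr}Z-\gamma N_\theta\Big]\ge-\gamma(x)\,\mathbb EN_{\theta(x)}(\Omega(t\mathbf 1-x\nu)).
$$

By (8), $\Phi(\sigma)=0$ and $\Phi(0)\ge m\,\mathbb EG_{\theta(0)+\gamma(0)}(\Omega(t\mathbf 1))$. Integrating over $[0,\sigma]$ proves the lemma. ∎

## Appendix F Proof of Theorem 4

**The graph.** Split block $j$ into two halves of size $b_j$. Let $f_j$ equal $+1$ on one half, $-1$ on the other, and $0$ outside the block. Take the weight matrix

$$
W=\mathbf 1\mathbf 1^\top+\sum_jf_jf_j^\top-2I .
$$

Its diagonal is zero. Its other entries are $2$ within a half, $0$ between the two halves of a block, and $1$ between blocks. The graph is connected and every degree is $n-2$, so $L=I-W/(n-2)$.

The eigenvalue of $L$ is $0$ on $\mathbf 1$ and $1-(2b_j-2)/(n-2)\le1$ on $f_j$. On the orthogonal complement of these vectors it is $n/(n-2)>1$. Thus $\mathrm{PW}_1(\mathcal G)=\operatorname{span}\{\mathbf 1,f_1,\dots,f_J\}$, and the leverage scores are as stated.

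On block $j$ we have $1/(2\mu_v)=b_j/(1+2b_j/n)\ge b_j-2b_j^2/n$. The assumption on $n$ gives

$$
\rho^{b_j}\ge e^{-1}\rho^{1/(2\mu_v)}.\tag{11}
$$

**Arbitrary estimators.** Let $y=\frac12(\mathbf 1+\sum_jx_jf_j)$, with independent uniform signs $x_j$. Block $j$ contains no revealed one with probability $\rho^{b_j}$, independently of the signs and of the other blocks. Given $s$, the signs of these empty blocks remain independent and uniform. Each of their $2b_j$ coordinates has conditional variance $1/4$, so

$$
\mathbb E\|\tilde y-y\|^2\ge\frac12\sum_jb_j\rho^{b_j}.
$$

If $k$ blocks are empty, any estimator is correct with conditional probability at most $2^{-k}$. Hence

$$
\mathbb P(\tilde y=y)\le\prod_j\big(1-\tfrac12\rho^{b_j}\big)\le\exp\Big(-\frac12\sum_j\rho^{b_j}\Big).
$$

The $b_j$ vertices of $S$ in block $j$ have total leverage $\frac12+b_j/n\le1$. The first two claims now follow from (11).

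**Affine estimators.** Put $p=1-\rho$ and $d_j=\langle f_j,s\rangle$. Then $d_j$ is $x_j$ times an independent $\mathrm{Bin}(b_j,p)$ variable. The residual

$$
r_j=x_j-\frac{d_j}{\rho+b_jp}
$$

has mean zero, is independent of the other blocks, and satisfies $\mathbb E[r_jd_j]=0$.

By symmetry, $\mathbb E[r_js_v]=\alpha f_j(v)$ on block $j$ for some constant $\alpha$. The identity $\mathbb E[r_jd_j]=0$ forces $\alpha=0$. Thus $r_j$ is orthogonal to every affine function of $s$. The best affine predictor of $x_j$ therefore has error $\mathbb Er_j^2=\rho/(\rho+b_jp)$, and each of the $2b_j$ coordinates of the block contributes at least a quarter of this amount. Summing over the blocks proves the last claim. ∎
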